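\documentclass[preprint,3p]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hyp}[thm]{Hypothesis}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\def\R{\mathbb R}
\def\shi{\mathcal I}
\def\shl{\mathcal L}
\def\shm{\mathcal M}
\def\shq{\mathcal Q}
\def\shx{\mathcal X}
\def\shy{\mathcal Y}
\def\ve{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{A maximum principle proof of an explicit derivative bound for one-dimensional linear parabolic PDEs with Neumann boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Ciccarella's explicit pointwise bound on $|\partial V/\partial x|$, where $V$ is a classical solution of a linear parabolic PDE on a bounded interval with homogeneous Neumann conditions. The drift and the source are Lipschitz in space, and the diffusion coefficient is positive, independent of time and has a Lipschitz derivative. There is no loss in the constants. The original proof differentiates the flow of a reflected SDE and compares hitting times after a random time change. We replace all of the stochastic analysis by an elementary maximum principle for increments, applied with one barrier. The only external result used is the Sturm--Liouville theorem for $-\varphi''=\theta\varphi$.
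\end{abstract}

\end{frontmatter}

\section{Introduction}

Fix $\zeta,\sigma>0$, and write $\bar\shi=[0,\zeta]$ and $\partial\shi=\{0,\zeta\}$. With subscripts denoting partial derivatives, let $V=V(s,x)$ be a classical solution of
\begin{equation}\label{pde}
V_s=\shl V+h(s,x),\qquad V_x(s,0)=V_x(s,\zeta)=0,\qquad V(0,x)=g(x),
\end{equation}
where
\[
\shl=\frac{\sigma^2}{2}a(x)^2\,\partial_x^2+b(s,x)\,\partial_x .
\]
We assume that $0<c_a^d\le a\le c_a^u$ and that $a'$, $b$, $h$ are Lipschitz in $x$; see Hypothesis~\ref{hyp}. Given a time $t$, let $\mu_l$ and $\mu_u$ be the infimum and the supremum of $b/a^2$ over $[0,t]\times\bar\shi$.

Our purpose is to give a simpler proof of the main result of Ciccarella \cite[Theorem 1.2]{Cic}. The argument has three steps.
\begin{enumerate}
\item[(1)] If an increment $F(y)-F(x)$, $x<y$, is maximal, then $F$ has a local maximum at $y$ and a local minimum at $x$. This gives a maximum principle for increments which needs no regularity of the coefficients.
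\item[(2)] We solve one equation with constant coefficients by separation of variables. Its solution $p$ is nondecreasing in space and nonincreasing in time.
\item[(3)] These two signs make a function $W$, built from $p$, a barrier for $aV_x$. Applying (1) to $F=\pm V-\int_0^xW/a$ bounds the increments of $V$, and hence $V_x$.
\end{enumerate}

The result is as follows. The function $\shq$ does not depend on $x$ and is given explicitly in \eqref{Qdef}. The quantities $\shq(t,\mu_u)$ and $\shq(t,-\mu_l)$ are called $\shq_0$ and $\shq_1$ in \cite{Cic}; see Remark~\ref{dictionary}.

\begin{thm}[Ciccarella]\label{main}
Let $t\ge0$ and let Hypothesis~\ref{hyp} hold. For every $x\in\bar\shi$,
\begin{equation}\label{mainbound}
|V_x(t,x)|\le 2\,\frac{c_a^u}{c_a^d}\,
\min\left\{\frac{x}{\zeta}\,e^{-\mu_ux/\sigma^2}\shq(t,\mu_u),\
\frac{\zeta-x}{\zeta}\,e^{-\mu_l(x-\zeta)/\sigma^2}\shq(t,-\mu_l)\right\}.
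\end{equation}
\end{thm}

The only earlier proof we know is that of \cite{Cic}. It starts from a Feynman--Kac formula and differentiates a doubly reflected diffusion with respect to its starting point, which requires extending a theorem of Deuschel and Zambotti \cite{DZ}. A random time change and comparison theorems for reflected SDEs then lead to the hitting time of a reflected Brownian motion with drift, whose law is taken from \cite{Lin,HWY}. None of these tools is used here. We do keep from \cite{Cic} the choice of the comparison problem, since $p$ is the survival function of that hitting time, and the way its series is estimated, as a first mode plus a tail. Section~\ref{sec:profile} derives what is needed directly, with one computation for both signs of the drift.

The other ingredients also have precedents. Bounding a gradient through a maximum principle for increments is Kruzhkov's method \cite{Kru}. It was sharpened by Andrews and Clutterbuck \cite{AC} and applied to linear Neumann problems by Le Balc'h \cite{LB}. The barriers in \cite{AC,LB} depend on the two points through $|y-x|$ and give bounds that are uniform in space. Ours has the form $\Psi(s,y)-\Psi(s,x)$, like the distances in the coupling estimates of Chen and Wang \cite{CW}, and so it retains the dependence on $x$. Identity \eqref{intertwine} below is the classical intertwining of a diffusion operator with the weighted derivative $a\partial_x$. Bonnefont and Joulin \cite[Section 3]{BJ} use it to pass from Neumann to Dirichlet conditions when the coefficients are smooth and independent of time. We apply it only to the barrier, so no third derivative of $V$ is needed and the coefficients do not have to be regularized.

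Section~\ref{sec:max} contains the hypotheses and step (1), and Section~\ref{sec:profile} contains step (2). In Section~\ref{sec:bound} we carry out step (3) and prove Theorem~\ref{main}.

\section{Hypotheses and maximum principle}\label{sec:max}

The time $t$ is fixed from now on.

\begin{hyp}\label{hyp}
The coefficients and the solution satisfy the following conditions.
\begin{itemize}
\item[1)] $a\in C^1(\bar\shi)$, $a'$ is Lipschitz, and $0<c_a^d\le a\le c_a^u$.
\item[2)] $b$ and $h$ are bounded on $[0,t]\times\bar\shi$ and Lipschitz in $x$, uniformly in $s\in[0,t]$.
\item[3)] $V\in C^{1,2}([0,t]\times\bar\shi)$ solves \eqref{pde}.
\end{itemize}
\end{hyp}

Under this hypothesis the function
\[
D(s,x)=\frac{b(s,x)}{\sigma a(x)}-\frac{\sigma}{2}a'(x)
\]
is Lipschitz in $x$. As in \cite{Cic}, we denote by $c_D$, $c_h$, $c_g$ the suprema of $|D_x|$, $|h_x|$, $|g'|$ over the points of $[0,t]\times\bar\shi$ where these derivatives exist. We also set
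\[
\gamma=\sigma c_Dc_a^u,\qquad k=\frac{(c_a^d)^2\sigma^2}{2\zeta^2}.
\]

\begin{rem}
This covers the setting of \cite[Hypothesis 2.1]{Cic}. There $a'$, $b$, $h$ are continuous and have bounded $x$-derivatives off a finite set, so they are Lipschitz in $x$. (If $c_h$ were infinite, there would be nothing to prove.) The solution considered there lies in a H\"older space contained in $C^{1,2}([0,t]\times\bar\shi)$.
\end{rem}

\begin{lem}\label{maxprinciple}
Let $F\in C^{1,2}([0,t]\times\bar\shi)$ satisfy $F_x\le0$ on $[0,t]\times\partial\shi$, and put $E=F_s-\shl F$. Let $\ve\ge0$ be such that
\[
F(0,y)-F(0,x)\le\ve,\qquad E(s,y)-E(s,x)\le\ve
\]
for all $s\in[0,t]$ and $0\le x\le y\le\zeta$. Then $F(t,y)-F(t,x)\le\ve(1+t)$ for $0\le x\le y\le\zeta$.
\end{lem}

\begin{proof}
It suffices to show, for each $\eta>\ve$, that
\[
Z(s,x,y)=F(s,y)-F(s,x)-\eta s
\]
is at most $\ve$ on the compact set $\{0\le s\le t,\ 0\le x\le y\le\zeta\}$. Suppose that its maximum exceeds $\ve$ and is attained at $(s,x,y)$. Then $s>0$ and $x<y$.

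The restriction of $F(s,\cdot)$ to $[x,\zeta]$ is maximal at $y$. If $y<\zeta$, this gives $F_x(s,y)=0$. If $y=\zeta$, it gives $F_x(s,y)\ge0$, so again $F_x(s,y)=0$ by the boundary assumption. In both cases Taylor's formula yields $F_{xx}(s,y)\le0$, and so $\shl F(s,y)\le0$. In the same way, the restriction to $[0,y]$ is minimal at $x$, so $F_x(s,x)=0$ and $\shl F(s,x)\ge0$. Since $s>0$, we obtain the contradiction
\[
0\le Z_s(s,x,y)\le E(s,y)-E(s,x)-\eta\le\ve-\eta<0.\qedhere
\]
\end{proof}

\section{A bound for a problem with constant coefficients}\label{sec:profile}

Let $m\in\R$. If $m<1$, let $\alpha$ be the unique root of $\alpha\cot\alpha=m$ in $]0,\pi[$. If $m>1$, let $\beta$ be the unique positive root of $\beta\coth\beta=m$. Define $\theta_1$, $\varphi_1$, $K_1$, $K_2$ by
\begin{equation}\label{table}
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c|c|c}
 &\theta_1&\varphi_1(\xi)&K_1&K_2\\ \hline
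m<0&\alpha^2&\sin(\alpha\xi)/\alpha&1&1\\
0\le m<1&\alpha^2&\sin(\alpha\xi)/\alpha&\alpha^2/(\alpha^2+m^2-m)&K_1\\
m=1&0&\xi&3/2&1\\
m>1&-\beta^2&\sinh(\beta\xi)/\beta&\beta\sinh\beta/(\beta^2+m-m^2)&1
\end{array}
\end{equation}

We use the Sturm--Liouville theorem \cite[Chapters 7 and 8]{CL} in the following form. The problem
\begin{equation}\label{SL}
-\varphi''=\theta\varphi,\qquad \varphi(0)=0,\qquad \varphi'(1)=m\varphi(1)
\end{equation}
has simple real eigenvalues $\theta_1<\theta_2<\cdots$, its eigenfunctions $\varphi_n$ form an orthogonal basis of $L^2(0,1)$, and $\varphi_n$ has exactly $n-1$ zeros in $]0,1[$.

We normalize by $\varphi_n'(0)=1$. The pair $(\theta_1,\varphi_1)$ in \eqref{table} solves \eqref{SL} and $\varphi_1$ has no zero in $]0,1[$, so it is indeed the first eigenpair. For $n\ge2$, the number of zeros forces
\begin{equation}\label{higher}
\theta_n>(n-1)^2\pi^2,\qquad \varphi_n(\xi)=\frac{\sin(\sqrt{\theta_n}\,\xi)}{\sqrt{\theta_n}},\qquad\text{hence}\quad|\varphi_n(\xi)|\le\xi .
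\end{equation}

\begin{prop}\label{profile}
For every $m\in\R$ there is a smooth function $p(\tau,\xi)$ on $]0,\infty[\,\times[0,1]$ with the following properties.
\begin{enumerate}
\item[(1)] $p_\tau=p_{\xi\xi}+2mp_\xi$, and $p(\tau,\cdot)\to1$ in $L^2(0,1)$ as $\tau\to0$.
\item[(2)] $0\le p\le1$, $p_\tau\le0$ and $p_\xi\ge0$.
\item[(3)] $\displaystyle p(\tau,\xi)\le2\xi\,e^{-m\xi-m^2\tau}\Big(K_1e^{-\theta_1\tau}+\frac{K_2}{2\sqrt{\pi\tau}}\Big)$.
\end{enumerate}
\end{prop}

\begin{proof}
\textit{Item (1).} Expand $e^{m\xi}=2\sum_n\kappa_n\varphi_n$ in $L^2(0,1)$. To compute $\kappa_n$, drop the index $n$. The quantity $(\varphi')^2+\theta\varphi^2$ is constant, hence equal to $1$, and at $\xi=1$ this reads $(m^2+\theta)\varphi(1)^2=1$. In particular $m^2+\theta>0$. Integrating the identities
\[
\big(e^{m\xi}(m\varphi-\varphi')\big)'=(m^2+\theta)e^{m\xi}\varphi,\qquad(\varphi\varphi')'=1-2\theta\varphi^2
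\]
over $[0,1]$ gives
\[
\int_0^1e^{m\xi}\varphi\,d\xi=\frac1{m^2+\theta}>0,\qquad
2\theta\int_0^1\varphi^2\,d\xi=1-\frac{m}{m^2+\theta}.
\]
Since $2\kappa=\int_0^1 e^{m\xi}\varphi\big/\int_0^1\varphi^2$, we find
\begin{equation}\label{kappa}
\kappa_n=\frac{\theta_n}{\theta_n+m^2-m}>0\qquad\text{if }\theta_n\ne0 .
\end{equation}
The case $\theta_n=0$ occurs only for $n=m=1$. Then the two integrals are $1$ and $1/3$, so $\kappa_1=3/2$. Now set
\begin{equation}\label{series}
p(\tau,\xi)=2e^{-m\xi}\sum_{n\ge1}\kappa_ne^{-(m^2+\theta_n)\tau}\varphi_n(\xi).
\end{equation}
By \eqref{higher} and \eqref{kappa}, the series can be differentiated term by term any number of times for $\tau>0$. Thus $p$ solves the equation in (1), with $p(\tau,0)=p_\xi(\tau,1)=0$. The limit as $\tau\to0$ follows from Parseval's identity.

\textit{Item (2).} The equation can be written $e^{2m\xi}u_\tau=(e^{2m\xi}u_\xi)_\xi$. For a smooth solution $u$ with $u(\tau,0)\le0$ and $u_\xi(\tau,1)=0$, an integration by parts gives
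\[
\frac{d}{d\tau}\int_0^1(u^+)^2e^{2m\xi}\,d\xi=-2\int_{\{u>0\}}u_\xi^2\,e^{2m\xi}\,d\xi\le0 .
\]
Hence $u\le0$ provided that $u^+(\tau,\cdot)\to0$ in $L^2$ as $\tau\to0$. Taking $u=p-1$, we get $p\le1$. For $r>0$ we may then take $u=p(\cdot+r,\cdot)-p$, which tends to $p(r,\cdot)-1\le0$, and we get $p_\tau\le0$. (This time shift is standard; compare \cite[Lemma 4]{AC}.) By the equation, $e^{2m\xi}p_\xi$ is therefore nonincreasing in $\xi$. It vanishes at $\xi=1$, so $p_\xi\ge0$. Finally $p\ge0$, because $p(\tau,0)=0$.

\textit{Item (3).} We have $\kappa_1\varphi_1(\xi)\le K_1\xi$. This follows from the value of $\kappa_1$, together with $\sin(\alpha\xi)\le\alpha\xi$ and $\sinh(\beta\xi)\le\xi\sinh\beta$. We also have $\kappa_n\le K_2$ for $n\ge2$. Indeed, if $m<0$ or $m\ge1$, then $m^2-m\ge0$ and $\kappa_n\le1$. If $0\le m<1$, the positive numbers $1/\kappa_n=1-(m-m^2)/\theta_n$ are nondecreasing in $n$, so $\kappa_n\le\kappa_1=K_2$. By \eqref{higher},
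\[
\sum_{n\ge2}\kappa_ne^{-\theta_n\tau}|\varphi_n(\xi)|\le K_2\,\xi\int_0^\infty e^{-\pi^2z^2\tau}\,dz=\frac{K_2\,\xi}{2\sqrt{\pi\tau}} .
\]
Inserting these bounds in \eqref{series} proves (3).
\end{proof}

\section{Explicit pointwise bound on $|V_x|$}\label{sec:bound}

We first compare $V_x$ with $p$, and then insert the estimate of Proposition~\ref{profile}.

\begin{prop}\label{comparison}
Let $t>0$ and let Hypothesis~\ref{hyp} hold. Let $p$ be given by Proposition~\ref{profile} with $m=\mu_u\zeta/\sigma^2$. For every $x\in\bar\shi$,
\begin{equation}\label{compbound}
|V_x(t,x)|\le\frac{c_a^u}{a(x)}\left(c_g\,e^{\gamma t}p(kt,x/\zeta)+c_h\int_0^te^{\gamma s}p(ks,x/\zeta)\,ds\right).
\end{equation}
\end{prop}

\begin{proof}
\textit{Step 1: the barrier.} Fix $\delta>0$ and define the smooth functions
\[
P(s,x)=c_a^u\,e^{\gamma s}p(ks+\delta,x/\zeta),\qquad W(s,x)=c_gP(s,x)+c_h\int_0^sP(r,x)\,dr
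\]
on $[0,t]\times\bar\shi$. Let $\shm=\frac{\sigma^2}2\partial_x^2+\mu_u\partial_x$. By the choice of $k$ and $m$,
\[
(c_a^d)^2\shm P=P_s-\gamma P=k\,c_a^u\,e^{\gamma s}p_\tau(ks+\delta,x/\zeta)\le0 .
\]
Together with $p\ge0$ and $p_\xi\ge0$, this gives
\[
W\ge0,\qquad W_x\ge0,\qquad\shm W\le0,\qquad W_s=(c_a^d)^2\shm W+\gamma W+c_hP(0,\cdot).
\]
The three signs, with $b\le\mu_ua^2$ and $c_a^d\le a\le c_a^u$, imply
\[
\shl W\le a^2\shm W\le(c_a^d)^2\shm W,\qquad \sigma aD_xW\le\gamma W .
\]
Therefore, for every $s$ and almost every $x$,
\begin{equation}\label{super}
W_s-\shl W-\sigma aD_xW\ge c_hP(0,x)\ge c_h\,a(x)\,p(\delta,x/\zeta).
\end{equation}

\textit{Step 2: its primitive.} Put $\Psi(s,x)=\int_0^xW(s,z)/a(z)\,dz$. This function is $C^{1,2}$ because $a$ is $C^1$, and
\[
\shl\Psi=\frac{\sigma^2}2aW_x+\sigma DW .
\]
The right-hand side is Lipschitz in $x$. We differentiate it and use $\frac{\sigma^2}2a'+\sigma D=b/a$ to get, for every $s$ and almost every $x$,
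\begin{equation}\label{intertwine}
a\,\partial_x(\Psi_s-\shl\Psi)=W_s-\shl W-\sigma aD_xW .
\end{equation}

\textit{Step 3: comparison.} Let $F=\pm V-\Psi$, with either sign. On $\partial\shi$ we have $F_x=-W/a\le0$. The function $E=F_s-\shl F=\pm h-(\Psi_s-\shl\Psi)$ is Lipschitz in $x$. From $W(0,\cdot)=c_gP(0,\cdot)$, \eqref{super} and \eqref{intertwine} we obtain, for every $s$ and almost every $x$,
\[
F_x(0,x)\le c_g\big(1-p(\delta,x/\zeta)\big),\qquad E_x(s,x)\le c_h\big(1-p(\delta,x/\zeta)\big).
\]
After integration in $x$, Lemma~\ref{maxprinciple} applies with $\ve=\ve_\delta:=(c_g+c_h)\,\zeta\,\|1-p(\delta,\cdot)\|_{L^1(0,1)}$. Denote the right-hand side of \eqref{compbound} by $B(x)$. Since $p_\tau\le0$, we have $W(t,\cdot)/a\le B$, and the lemma gives
\[
|V(t,y)-V(t,x)|\le\int_x^yB(z)\,dz+\ve_\delta(1+t),\qquad 0\le x\le y\le\zeta .
\]
Let $\delta\to0$, so that $\ve_\delta\to0$ by Item (1) of Proposition~\ref{profile}. The function $B$ is continuous by dominated convergence, as $0\le p\le1$. Dividing by $y-x$ and shrinking $[x,y]$ to a point proves \eqref{compbound}.
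\end{proof}

We now define the function $\shq$ of Theorem~\ref{main}. For $\mu\in\R$, take $\theta_1$, $K_1$, $K_2$ from \eqref{table} with $m=\mu\zeta/\sigma^2$, and put $c_\mu=\gamma-km^2$ and $d_\mu=c_\mu-k\theta_1$. Then
\begin{equation}\label{Qdef}
\shq(t,\mu)=K_1\shx+K_2\shy,
\end{equation}
where
\[
\shx=c_ge^{d_\mu t}+c_h\int_0^te^{d_\mu s}\,ds,\qquad
\shy=c_g\frac{e^{c_\mu t}}{2\sqrt{\pi kt}}+c_h\Theta(t,c_\mu),
\]
and
\[
\Theta(t,c)=\frac1{2\sqrt{-kc}}\quad\text{if }c<0,\qquad
\Theta(t,c)=2\sqrt{\frac t{\pi k}}\;e^{ct}\quad\text{if }c\ge0 .
\]

\begin{proof}[Proof of Theorem~\ref{main}]
For $x\in\partial\shi$ the left-hand side of \eqref{mainbound} vanishes. For $t=0$, either $\shy=+\infty$, or $c_g=0$ and $V_x(0,\cdot)=0$. So let $t>0$, and write $\mu=\mu_u$. Item (3) of Proposition~\ref{profile} gives
\[
e^{\gamma s}p(ks,x/\zeta)\le2\,\frac x\zeta\,e^{-\mu x/\sigma^2}\left(K_1e^{d_\mu s}+K_2\frac{e^{c_\mu s}}{2\sqrt{\pi ks}}\right),\qquad s>0 .
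\]
Moreover
\[
\int_0^t\frac{e^{cs}}{2\sqrt{\pi ks}}\,ds\le\Theta(t,c),
\]
as one sees by extending the integral to $]0,\infty[$ if $c<0$, and by using $e^{cs}\le e^{ct}$ if $c\ge0$. Substituting in \eqref{compbound} and using $a\ge c_a^d$, we obtain the first bound in \eqref{mainbound}.

The function $V(s,\zeta-x)$ solves \eqref{pde} with the data $a(\zeta-x)$, $-b(s,\zeta-x)$, $h(s,\zeta-x)$ and $g(\zeta-x)$. This reflection preserves Hypothesis~\ref{hyp} and the constants $c_a^d$, $c_a^u$, $c_D$, $c_h$, $c_g$, and it replaces $\mu_u$ by $-\mu_l$. The first bound for the reflected problem, at the point $\zeta-x$, is the second bound in \eqref{mainbound}.
\end{proof}

\begin{rem}\label{dictionary}
We check \eqref{Qdef} against \cite[Theorems 5.5 and 5.8]{Cic}. The first eigenvalue used there is $\lambda_1=\frac{\sigma^2}{2\zeta^2}(m^2+\theta_1)$, so the exponent $\mathcal D(\lambda_1,\sigma)=\gamma-(c_a^d)^2\lambda_1$ equals $d_\mu$. Hence $\shx$ and $\shy$ are the functions of the same name in \cite{Cic}. For $m<0$ both have coefficient $1$. For $0\le m<1$, the constant $c^{u,\mu}_{\alpha,0}$ of \cite{Cic} equals $K_1=K_2$. For $m>1$, the number $v_\mu$ of \cite{Cic} is $\sigma^2\beta/\zeta$, and
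\[
\frac{\sigma^2v_\mu}{\sigma^2\mu-(\mu^2-v_\mu^2)\zeta}\,\sinh\Big(\frac{v_\mu\zeta}{\sigma^2}\Big)=K_1 .
\]
Thus $\shq_0(t,\mu_u,\sigma)=\shq(t,\mu_u)$ and $\shq_1(t,\mu_l,\sigma)=\shq(t,-\mu_l)$ whenever the corresponding $m$ differs from $1$.

At $m=1$ the formula for $c^{u,\mu}_{\alpha,0}$ is of the form $0/0$, and we read it as its limit $3/2$. This agrees with the value of $\kappa_1$ computed in Section~\ref{sec:profile}. (The limit taken in the proof of \cite[Lemma 3.2]{Cic} omits this factor $3/2$.) The constant of \cite{Cic} is then $\frac32(\shx+\shy)$, while \eqref{Qdef} gives the slightly better $\frac32\shx+\shy$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AC} B. Andrews and J. Clutterbuck. Lipschitz bounds for solutions of quasilinear parabolic equations in one space variable. \emph{J. Differential Equations} 246 (2009), 4268--4283. arXiv:1306.1278.

\bibitem{BJ} M. Bonnefont and A. Joulin. Intertwining relations for one-dimensional diffusions and application to functional inequalities. \emph{Potential Anal.} 41 (2014), 1005--1031. arXiv:1304.3595.

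\bibitem{CW} M.-F. Chen and F.-Y. Wang. Estimation of spectral gap for elliptic operators. \emph{Trans. Amer. Math. Soc.} 349 (1997), 1239--1267.

\bibitem{Cic} C. Ciccarella. Pointwise explicit bound for derivative of solutions to linear parabolic PDEs with Neumann boundary conditions. arXiv preprint, 2025.

\bibitem{CL} E. A. Coddington and N. Levinson. \emph{Theory of Ordinary Differential Equations}. McGraw-Hill, New York, 1955.

\bibitem{DZ} J.-D. Deuschel and L. Zambotti. Bismut--Elworthy's formula and random walk representation for SDEs with reflection. \emph{Stochastic Process. Appl.} 115 (2005), 907--925.

\bibitem{HWY} Q. Hu, Y. Wang and X. Yang. The hitting time density for a reflected Brownian motion. \emph{Comput. Econ.} 40 (2012), 1--18.

\bibitem{Kru} S. N. Kruzhkov. Nonlinear parabolic equations with two independent variables. \emph{Trudy Moskov. Mat. Obshch.} 16 (1967), 329--346.

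\bibitem{LB} K. Le Balc'h. Exponential bounds for gradient of solutions to linear elliptic and parabolic equations. \emph{J. Funct. Anal.} 281 (2021). arXiv:2006.04582.

\bibitem{Lin} V. Linetsky. Lookback options and diffusion hitting times: a spectral expansion approach. \emph{Finance Stoch.} 8 (2004), 373--398.

\end{thebibliography}

\end{document}
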